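# A Short Worst-Case Analysis of Greedy Algorithms for the Single-Sink Fixed-Charge Transportation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Görtz and Klose adapted a min-knapsack heuristic of Gens and Levner to the single-sink fixed-charge transportation problem (SSFCTP), with non-negative costs and capacities not exceeding the demand. They proved that its worst-case ratio is exactly 2, and that each of two refinements has ratio exactly 3/2. This note gives a shorter, self-contained proof for the same algorithms. A supplier-by-supplier comparison with an optimal solution gives the factor 2. One case distinction then gives 3/2 for both refinements, and one family of instances shows that all three bounds are tight. Short examples are also given for two simpler greedy rules whose ratios are unbounded.

*Key words:* fixed charges, min-knapsack problem, greedy heuristics, worst-case ratio, exchange argument

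## 1 Introduction

In the single-sink fixed-charge transportation problem (SSFCTP), suppliers $j=1,\dots,n$ must together deliver $D$ units to one sink. Supplier $j$ has capacity $b_j$ and charges $c_j$ per unit, plus a fixed amount $f_j$ if it is used at all. With $C_j(0)=0$ and $C_j(u)=f_j+c_ju$ for $u>0$, the problem reads

$$
Z=\min\Big\{\sum_{j=1}^n C_j(x_j)\;:\;\sum_{j=1}^n x_j=D,\quad 0\le x_j\le b_j\ \text{ for all } j\Big\}. \tag{1}
$$

All instances are assumed feasible, with $c_j,f_j\ge0$ and $b_j>0$. The usual assumption $b_j\le D$ is also made, except where it is expressly dropped.

When all $c_j$ vanish, (1) is the min-knapsack problem. For that case, Csirik et al. (1991) proved a worst-case bound of 2 for a heuristic of Gens and Levner (1979), and lowered it to 3/2 by rerunning the heuristic. Görtz and Klose (2006) extended the heuristic to the SSFCTP, together with two forms of the rerun. Denote the resulting solution values by $Z^{GR}$, $Z^{IGR}$ and $Z^{IGR'}$. Their main theorem (Propositions 7–9 of that paper) states that

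$$
Z^{GR}\le 2Z,\qquad Z^{IGR}\le\tfrac32Z,\qquad Z^{IGR'}\le\tfrac32Z, \tag{2}
$$

and that none of the three constants can be lowered. Later work includes a primal-dual 2-approximation (Carnes and Shmoys, 2015) and a fully polynomial approximation scheme (Aardal et al., 2013). These results concern other algorithms and do not give (2). The only earlier proof of (2) known to me is that of Görtz and Klose. All comparisons below refer to their working paper; I have not consulted the later journal version.

Their proof first solves the LP relaxation by duality, and derives the first two bounds from it. The third bound is harder, because that algorithm forces a supplier to ship its full capacity, possibly at a high variable cost. For it they use three further lemmas, which involve a Lagrangean bound and nested case distinctions, and then an argument by contradiction.

The present proof makes two changes. First, the classical exchange argument for the fractional knapsack problem (see Dantzig, 1957) is applied directly to the true costs of two solutions. This replaces the LP bounds and the Lagrangean calculation. Second, both refinements are settled by asking whether one particular supplier is more than half full in the optimum. If it is not, the basic heuristic is already good enough. If it is, filling the supplier at most doubles its variable cost, and the factor 2 in the rerun estimate pays for that.

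Several ingredients are retained from Görtz and Klose, who build on Csirik et al. These are the choice of that supplier, the estimates for the reruns, and inequality (4), which occurs in the proof of their Lemma 2. The half-capacity threshold also appears in their closing contradiction. What is observed here is that no other case distinction is needed. Every ingredient is proved below.

Sect. 2 records the one property of the costs that is used. Sect. 3 treats the two simpler greedy rules and is independent of the main proof. Sect. 4 proves (2) and its tightness, and Sect. 5 concludes.

## 2 Linearized costs

Let $e_j=c_j+f_j/b_j$ be the unit cost of supplier $j$ at full capacity. Then

$$
C_j(u)\ge e_ju\quad\text{for }0\le u\le b_j,\qquad\text{with equality for }u\in\{0,b_j\}, \tag{3}
$$

since the difference of the two sides is $f_j(1-u/b_j)$ when $u>0$. Each algorithm below begins by numbering the suppliers so that $e_1\le\dots\le e_n$. Ties may be broken arbitrarily.

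## 3 Simple greedy algorithms

Let $s$ be the first index with $b_1+\dots+b_s\ge D$, and fill suppliers $1,\dots,s-1$ to capacity. The *greedy* algorithm takes the remaining demand from $s$. The *adaptive greedy* algorithm of Herer et al. (1996) instead repeats the following step while the remaining demand $r$ is positive. It picks an unused supplier of least score $c_j+f_j/\min\{r,b_j\}$ and takes $\min\{r,b_j\}$ units from it. Let $Z^G$ and $Z^{AG}$ be the resulting costs.

The next two statements are Propositions 4 and 6 of Görtz and Klose (2006). The first example is of a standard kind (cf. Kellerer et al., 2004). The second simplifies Görtz and Klose's construction with geometrically decreasing capacities.

**Proposition 1.** *The ratio $Z^G/Z$ is unbounded.*

*Proof.* Take $D\ge3$ and three suppliers with $c_j=0$ and $(b_j,f_j)=(D-1,0),\,(D,D),\,(1,2)$. Their values $e_j$ are $0,1,2$. Hence $Z^G=D$, whereas $Z=2$. □

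**Proposition 2.** *The ratio $Z^{AG}/Z$ is unbounded. For every $n\ge3$ it can exceed $(n-1)/2$.*

*Proof.* Take $D=2^{n-1}$, all $c_j=0$ and $0<\epsilon<1$. There is one large supplier with capacity $D$ and fixed charge $2+\epsilon$. The other $n-1$ have fixed charge 1 and capacities $D/2,D/4,\dots,1$. These capacities sum to $D-1$, so $Z=2+\epsilon$.

The large supplier is second in the sorted order, so initially only the supplier of capacity $D/2$ is filled. Afterwards, as long as $r\ge2$, the supplier of capacity $r/2$ has the strictly smallest score $2/r$, and choosing it halves $r$. The large supplier delivers the last unit. All suppliers are thus used, and $Z^{AG}/Z=1+(n-1)/(2+\epsilon)$. This exceeds $(n-1)/2$ for small $\epsilon$. □

## 4 Approximation algorithms

### 4.1 The 2-approximation algorithm

The Gens–Levner heuristic GR sets $r=D$ and scans the sorted suppliers $j=1,\dots,n$.

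- If $b_j<r$, supplier $j$ is called *small*, and $r$ is decreased by $b_j$.
- Otherwise $j$ is called *big*, and $r$ is unchanged. The *trial solution* of $j$ fills all earlier small suppliers, takes $r$ units from $j$, and uses no other supplier.

GR returns a cheapest trial solution, of cost $Z^{GR}$. The scan takes linear time, so GR runs in $O(n\log n)$ time.

Since GR will be rerun with a reduced demand, this subsection allows $b_j>D$. It also allows $D=0$, in which case GR returns the zero solution. For $D>0$ the value $r$ stays positive. The small suppliers together therefore cannot meet the demand, and every feasible solution uses a big supplier.

**Proposition 3.** *$Z^{GR}\le2Z$, and the constant is tight even among instances with all $b_j\le D$. Moreover, if $D>0$ and $t$ is the first big supplier used by an optimal solution $x^*$, then*

$$
Z^{GR}\le Z+f_t\,\frac{x_t^*}{b_t}. \tag{4}
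$$

*Proof.* The case $D=0$ is trivial. Otherwise let $x$ be the trial solution of $t$. For $j<t$ we have $x_j\ge x_j^*$, because small suppliers before $t$ are full in $x$ and big ones are unused in $x^*$. For $j>t$ we have $x_j=0\le x_j^*$. Every $j\ne t$ is full or unused in $x$, so (3) and the ordering of the $e_j$ give

$$
C_j(x_j)-C_j(x_j^*)\;\le\;e_j(x_j-x_j^*)\;\le\;e_t(x_j-x_j^*)\qquad(j\ne t).
$$

Both solutions ship $D$ units, so the right-hand sides sum to $e_t(x_t^*-x_t)$. Both solutions also pay $f_t$. Therefore

$$
Z^{GR}-Z\;\le\;e_t(x_t^*-x_t)+c_t(x_t-x_t^*)\;=\;\frac{f_t}{b_t}\,(x_t^*-x_t).
$$

This implies (4). Since $x_t^*\le b_t$ and $f_t\le Z$, it follows that $Z^{GR}\le2Z$.

For tightness, let $k\in\{1,2\}$, let $M$ be a positive integer, and take all $c_j=0$ and

$$
D=k(M+1),\qquad (b_1,f_1)=(M,M),\qquad (b_j,f_j)=(M+1,M+2)\quad(j=2,\dots,k+1). \tag{5}
$$

Each supplier $j\ge2$ is indispensable, since without it the total capacity is $D-1$. Hence $Z=k(M+2)$, and any solution that uses supplier 1 costs $Z+M$. Supplier 1 is scanned first and is small, so every trial solution uses it. Thus $Z^{GR}/Z\to1+1/k$ as $M\to\infty$. Now take $k=1$. □

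### 4.2 The two 3/2-approximation algorithms

Assume again that all $b_j\le D$. Both refinements run GR and then rerun it once for each supplier $i$ that was big in this first run.

- IGR reruns GR with $f_i$ replaced by 0, sorting accordingly. It evaluates the resulting solution at the original costs.
- IGR′ fixes $x_i=b_i$ and reruns GR on the other suppliers with demand $D-b_i$.

Each returns the cheapest solution found, including that of the first run. The costs are $Z^{IGR}$ and $Z^{IGR'}$. A rerun moves or deletes just one entry of the sorted list, so both methods take $O(n^2)$ time.

**Proposition 4.** *$Z^{IGR}\le\frac32Z$ and $Z^{IGR'}\le\frac32Z$. Both constants are tight.*

*Proof.* Let $x^*$ and $t$ be as in Proposition 3. If $x_t^*\le b_t/2$, then (4) gives $Z^{GR}\le Z+f_t/2\le\frac32Z$, and we are done.

Suppose that $x_t^*>b_t/2$. We show that in either algorithm the rerun for $i=t$ yields a solution of cost at most $2Z-f_t$.

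For IGR, the solution $x^*$ costs $Z-f_t$ in the modified instance. By Proposition 3, the solution found has original cost at most

$$
f_t+2(Z-f_t)=2Z-f_t.
$$

For IGR′, the suppliers other than $t$ ship $D-x_t^*\ge D-b_t\ge0$ units in $x^*$, at cost $Z-f_t-c_tx_t^*$. Lowering these shipments to a total of $D-b_t$ does not raise their cost. By Proposition 3 and $b_t<2x_t^*$, the solution found costs at most

$$
f_t+c_tb_t+2(Z-f_t-c_tx_t^*)\le2Z-f_t.
$$

By (4), the first run costs at most $Z+f_t$. The first run and the rerun thus cost at most $3Z$ together, and the cheaper of them costs at most $\frac32Z$.

For tightness, take (5) with $k=2$. Supplier 1 is small in the first run, so every rerun concerns some $i\ne1$. This supplier is filled first: in IGR′ by definition, and in IGR because it now has $e_i=0$ and is small. Supplier 1 comes next and is small, since $M<r=M+1$. Every solution examined therefore uses supplier 1 and costs $Z+M$. Both ratios tend to $3/2$ as $M\to\infty$. □

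## 5 Conclusions

The three guarantees of Görtz and Klose follow from one comparison between a trial solution and an optimal solution. It bounds the error of GR by a single fixed charge of the optimum, scaled by the fraction of that supplier's capacity which the optimum uses. If the fraction is at most one half, GR is already within $3/2$. Otherwise the first run and one rerun cost at most $3Z$ together. The instances (5), with two or three suppliers, show that the constants are exact under every tie-breaking rule.
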